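# Calibrated-BD Estimation and Inference for General Partially Linear Models: Adaptive Robustness from a Known Variance Function

Claude

*Autonomous unpublished manuscript*

**Abstract:** The general partially linear model (GPLM) specifies a response only through its conditional mean and a known variance function. Bounded-influence procedures for it need a bias correction that these two moments do not determine. We show that the variance function can take the place of that correction. The responses are Winsorized at the first level at which an overdispersion statistic turns positive, and a classical Bregman divergence (BD) is then minimized. We assume bounded, nondegenerate covariates of fixed dimension, and nuisance functions whose Hölder smoothness exceeds half the dimension of their argument. If an adversary replaces $k$ of the $n$ observations, the error in the parametric component is at most of order $n^{-1/2}+\{(k/n)\tau_P(k/n)\}^{1/2}$. Here $\tau_P(\epsilon)$ is the variance carried by the most extreme fraction $\epsilon$ of the errors under the true law $P$. The procedure uses neither $k$ nor $\tau_P$, and no moment beyond the second is assumed. When $k\tau_P(k/n)\to0$, the Wald-type and quasi-likelihood ratio statistics are asymptotically $\chi^2$ under the null.

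Three converses hold at every law with an interior parameter and with tails that are comparable across covariate values. First, no estimator that is uniformly root-$n$ consistent on clean data has a contamination term of smaller order. Second, if the true dispersion is below the specified one, such an estimator keeps its rate only under boundedly many outliers. Third, when $k\tau_P(k/n)\to0$ and $\sqrt n\,\tau_P(k/n)\to\infty$, the quasi-likelihood version is locally asymptotically minimax among all estimators, even where quasi-likelihood is inefficient on clean data.

**Keywords:** adaptation; adversarial contamination; Bregman divergence; overdispersion; quasi-likelihood; semiparametric model; Wilks' theorem

## 1. Introduction

Let $Y$ be a response and $Z=(X,T)$ a covariate, with $X\in\mathbb R^d$ and $T\in\mathbb R^D$. The general partially linear model (GPLM) of Zhang and Zhang [1] is

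$$
E(Y\mid Z)=m(Z)=F^{-1}\{X^T\beta_o+\eta^o(T)\},\qquad \operatorname{var}(Y\mid Z)=V(m(Z)).\tag{1}
$$

The link $F$ and the variance function $V$ are known, and $\eta^o$ is an unknown smooth function. Nothing else about the law of $Y$ is specified, as in quasi-likelihood theory [2–4]. The aim is to estimate $\beta_o$ in the presence of outliers and to test

$$
H_0:A\beta_o=g_0\quad\text{versus}\quad H_1:A\beta_o\ne g_0,\tag{2}
$$

where $A$ is an $r\times d$ matrix of rank $r$.

The approach of [1], which follows [5–7], passes the Pearson residual through a bounded function $\psi$ and subtracts the conditional mean of the result. It leaves three questions open. (i) The subtracted mean is not determined by (1), so computing it requires a distributional assumption. Can one be robust without such an assumption? (ii) The resulting likelihood ratio-type statistic generally has a weighted $\chi^2$ limit [1,8]. Must resistance to outliers destroy Wilks' theorem? (iii) How many outliers can any method tolerate in this model, and which loss is best? The question of the best loss is raised in Section 8 of [1].

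The closest distribution-free results concern the estimation of a mean. A trimmed mean has an error governed by the actual tails, provided that the contamination level is supplied [9]. One can adapt to the contamination level at a prescribed error rate [10,11], but adapting to it and to an unknown variance together is impossible [11]. When the covariance is known, excess empirical variance certifies the presence of outliers, and this gives faster rates over light-tailed classes [12,13]. That idea is the starting point of our method. For nonparametric regression, [14] obtains contamination rates over prescribed noise classes. To our knowledge, no earlier result determines the attainable contamination error at individual laws of a two-moment regression model, or gives a limit theory up to that boundary.

In the GPLM the variance is itself unknown, because it depends on the infinite-dimensional mean, which must be fitted from the contaminated data. We show that the equality in (1) is nevertheless enough. All results assume Condition A: bounded, nondegenerate covariates, smooth $F$, $V$ and loss, and Hölder smoothness $s>D/2$ of $\eta^o$ and of the law of $X$ given $T$. The converses also assume Condition B: an interior parameter, and tails that are comparable across covariate values.

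- One data-driven Winsorization recovers the clean responses in mean absolute error. The resulting estimator adapts at once to the number of outliers, the tails and the confidence level (Theorems 1 and 2).
- Its contamination term is optimal in order at each law satisfying Condition B, among estimators that are uniformly root-$n$ consistent on clean data. If $V$ overstates the variance by a constant factor, these estimators tolerate only boundedly many outliers (Theorem 3 and Corollary 1).
- Below the resulting threshold on the number of outliers, the estimator has the classical normal limit. In an explicit range just below the threshold, quasi-likelihood is efficient among all estimators (Theorems 4 and 5).
- Below the threshold, the Wald-type and quasi-likelihood ratio statistics are asymptotically $\chi^2$. Above it, no test with uniform root-$n$ power on clean data keeps its level (Theorems 6–8).

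Section 2 describes the setting and Section 3 the algorithm. Sections 4 and 5 state the results, Section 6 gives examples, and Section 7 discusses limitations. The conditions and proofs are in Appendix A.

## 2. BD, Contamination and the Tail Modulus

### 2.1. Classical-BD and Robust-BD

Write $\mu=F^{-1}$. A concave function $q$ generates the Bregman divergence

$$
Q_q(y,m)=-q(y)+q(m)+(y-m)q'(m).
$$

We drop the term $-q(y)$, so that the loss is defined for every real $y$. The derivative of $Q_q(y,\mu(\theta))$ in $\theta$ is $-\{y-\mu(\theta)\}\kappa(\theta)$, where

$$
\kappa(\theta)=-q''(\mu(\theta))\,\mu'(\theta).
$$

We also put $w(\theta)=\kappa(\theta)\mu'(\theta)$. The choice $q''=-1/V$ gives the negative quasi-likelihood.

Let $\psi_c(y)=\max\{-c,\min(y,c)\}$ be Huber's function [15], with $\psi_\infty(y)=y$. The robust-BD of [1,7] needs the conditional mean of $\psi_c$ applied to the Pearson residual. For $c\ge1$, this mean is $0$ for a standard normal residual and $-e^{-1-c}$ for a centered unit exponential one. Model (1) permits both, and it permits the law to change with $Z$.

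### 2.2. Model and Contamination

Let $\mathcal Z=[-1,1]^d\times[0,1]^D$, and let $\|\cdot\|_s$ be the Hölder norm of order $s>D/2$. For a known $R$, put

$$
\Theta=\{\theta(z)=x^T\beta+\eta(t):\ \|\beta\|\le R,\ \|\eta\|_s\le R\}.
$$

Fix a covariate law $P_Z$ satisfying Condition A. Our procedures do not use it.

Let $\mathcal P$ be the set of laws of $(Z,Y)$ on $\mathcal Z\times\mathbb R$ that have this covariate law and satisfy (1) with $m=\mu(\theta_o)$ for some $\theta_o\in\frac12\Theta$. Let $\overline{\mathcal P}\supset\mathcal P$ be defined in the same way, but with $\operatorname{var}(Y\mid Z)\le V(m(Z))$.

The *clean sample* $\{(Z_i,Y_i)\}_{i=1}^n$ is i.i.d. from $P$. A *$k$-contamination* is any sample $\{(Z_i^*,Y_i^*)\}_{i=1}^n$ in $\mathcal Z\times\mathbb R$ that differs from it in at most $k$ places. It may be chosen after seeing the clean sample, and it is all that we observe. A covariate recorded outside $\mathcal Z$ can first be moved to any point of $\mathcal Z$.

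### 2.3. The Tail Modulus

Let $e=Y-m(Z)$ and $\delta_P=E\{V(m(Z))-e^2\}$. Then $\delta_P\ge0$ on $\overline{\mathcal P}$, and $\delta_P=0$ on $\mathcal P$. For $0\le\epsilon\le1$, define

$$
\tau_P(\epsilon)=\delta_P+\sup\{E(e^2\chi):\ 0\le\chi(Z,Y)\le1,\ E\chi\le\epsilon\},\qquad
\omega_P(\epsilon)=\sqrt{\epsilon\,\tau_P(\epsilon)}.\tag{3}
$$

The supremum is the integral over $(0,\epsilon)$ of the squared upper quantile function of $|e|$. Let $\tau_z(\epsilon)$ be the quantity $\tau_P(\epsilon)$ computed from the conditional law given $Z=z$. Note that

$$
n\,\omega_P^2(k/n)=k\,\tau_P(k/n).
$$

## 3. Two-Step Algorithm for Calibrated-BD Estimation

Put $U(m)=m^2+V(m)$ and $\bar\theta=R(\sqrt d+1)$. Define

$$
K=\max|U'|+\bar\theta\,\max|U''|\,\max\mu'\,\frac{\max\kappa}{\min\kappa},\qquad c_0=\max(1,K),\tag{4}
$$

where the extrema are taken over $|\theta|\le\bar\theta$ and the corresponding means. These constants are known.

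**Step 1 (calibration).** For $c=c_0,2c_0,4c_0,\dots$, set $Y_i^c=\psi_c(Y_i^*)$ and compute

$$
\hat\theta_c\in\arg\min_{\theta\in\Theta}J_c(\theta),\qquad J_c(\theta)=\frac1n\sum_{i=1}^nQ_q\big(Y_i^c,\mu(\theta(Z_i^*))\big).
$$

With $\hat m_i=\mu(\hat\theta_c(Z_i^*))$, form the overdispersion statistic

$$
\Delta(c)=\frac1n\sum_{i=1}^n\big\{(Y_i^c-\hat m_i)^2-V(\hat m_i)-V'(\hat m_i)(Y_i^c-\hat m_i)\big\}.\tag{5}
$$

Let $\hat c$ be the first level with $\Delta(c)>0$, and let $\hat c=\infty$ if there is none. The search can stop once a level above $\max_i|Y_i^*|$ has been examined.

**Step 2 (fit).** Put $\hat Y_i=\psi_{\hat c}(Y_i^*)$. The *calibrated-BD estimator* is $\hat\theta=\hat\theta_{\hat c}$, with components $(\hat\beta,\hat\eta)$.

The stopping rule controls two errors. Since the previous level was accepted, the outliers can carry little more second moment than was freed by removing or clipping genuine observations. Since $\hat c$ was rejected, the second moment clipped from genuine observations can be little more than what the outliers supplied. The term with $V'$ in (5) removes the first-order effect of estimating $m$, which keeps both comparisons accurate at the root-$n$ scale.

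For $V(m)=m$, (5) is the numerator of the Dean–Lawless statistic [16]. The rule also resembles Huber's Proposal 2 [15], with the scale equation solved for the tuning constant. Other data-driven cutoffs, based on a reference law or on a confidence level, appear in [17,18].

## 4. Properties of the Calibrated-BD Estimators

Condition A is assumed throughout. The letter $C$ denotes constants that depend only on $d,D,s,R,F,V$ and $q$.

For asymptotic statements, fix $P\in\mathcal P$ and integers $0\le k_n\le n$. A sequence $P_n\in\overline{\mathcal P}$ is called *admissible* if

$$
k_n\,\tau_{P_n}(k_n/n)\to0\tag{6}
$$

and one of the following holds: $P_n=P$ for all $n$; or $P_n\to P$ in total variation and $Y$ is unbounded under $P$. Along such a sequence, the $n$th clean sample is drawn from $P_n$, and every $o_P$ term is uniform over its $k_n$-contaminations.

### 4.1. Recovery and Finite-Sample Error

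**Theorem 1** (Recovery of the clean responses).

(i) *For every $P\in\overline{\mathcal P}$, there is a function $\zeta$ of the clean sample, with $E\zeta\le Cn^{-1/2}$, such that for all $k$ and all $k$-contaminations,*

$$
\frac1n\sum_{i=1}^n|\hat Y_i-Y_i|\le C\{\omega_P(k/n)+\zeta\}.
$$

(ii) *Along an admissible sequence, the left side is $o_P(n^{-1/2})$.*

The proof uses only that $\Theta$ is a compact convex set of continuous functions with a finite sup-norm entropy integral. Theorem 1 therefore also applies, for example, to smooth additive models.

**Theorem 2** (Adaptive error bound). *Let $P\in\overline{\mathcal P}$ and $0<\alpha\le1/2$. With probability at least $1-\alpha$, simultaneously for all $k$ and all $k$-contaminations,*

$$
\|\hat\beta-\beta_o\|\le C\left\{\sqrt{\frac{\log(2/\alpha)}n}+\omega_P(k/n)\right\}.\tag{7}
$$

The estimator does not depend on $\alpha$, $k$ or $\tau_P$. For a mean without contamination, the role of a known variance in adapting to $\alpha$ was identified in [19].

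### 4.2. A Lower Bound at Each Law

The next result concerns a given law $P$, rather than the worst law in a class. It uses the classical indistinguishability argument for contamination bias [15,20].

**Theorem 3** (Pointwise lower bound). *Let $P\in\overline{\mathcal P}$ satisfy Condition B. There is $c_P>0$ such that the following hold for all $1\le k\le n$.*

(i) *For each unit vector $v$, some $P'\in\mathcal P$ has coefficient $\beta_o+c_P\,\omega_P(k/n)\,v$, and samples of size $n$ from $P$ and $P'$ can be coupled to differ in at most $k$ places with probability at least $1-e^{-k}$.*

(ii) *Suppose that, on clean samples from every law in $\mathcal P$, an estimator $\tilde\beta$ has error at most $\gamma$ with probability at least $3/4$. Then under $P$, with probability at least $1/3$, some $k$-contamination gives*

$$
\|\tilde\beta-\beta_o\|\ge c_P\,\omega_P(k/n)-\gamma.
$$

Call an estimator *valid* if, on clean samples, it is root-$n$ consistent uniformly over $\mathcal P$.

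**Corollary 1** (Exact tolerance). *Let $P\in\overline{\mathcal P}$ satisfy Condition B. A valid estimator that remains root-$n$ consistent at $P$ under $k_n$-contamination exists if and only if*

$$
k_n\,\tau_P(k_n/n)=O(1).
$$

*The calibrated-BD estimator has this property for all such $P$ and $k_n$ at once. If $\operatorname{var}(Y\mid Z)=\phi V(m)$ for a constant $\phi<1$, then Condition B2 holds automatically, and the criterion becomes $k_n=O(1)$.*

Thus it is the equality in (1) that provides robustness. With Gaussian errors of the specified variance, about $\sqrt{n/\log n}$ outliers can be tolerated. With Gaussian errors of half that variance, a valid estimator tolerates only boundedly many.

### 4.3. Asymptotic Normality

Define $h(T)=E\{w(\theta_o)X\mid T\}/E\{w(\theta_o)\mid T\}$ and $\tilde X=X-h(T)$, and let

$$
\mathbf H=E\{w(\theta_o)\tilde X\tilde X^T\},\qquad
\Omega=E\{\kappa^2(\theta_o)V(m)\tilde X\tilde X^T\},\qquad
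\mathbf S_n=\frac1n\sum_{i=1}^n\kappa(\theta_o(Z_i))\,\tilde X_i\,e_i.
$$

The score $\mathbf S_n$ is computed from the clean sample. In expansions along $P_n$, these quantities and $\beta_o$ refer to $P_n$. In limit laws they refer to $P$.

**Theorem 4** (For the parametric part). *Along an admissible sequence,*

$$
\hat\beta-\beta_o=\mathbf H^{-1}\mathbf S_n+o_P(n^{-1/2}),\qquad
\sqrt n(\hat\beta-\beta_o)\xrightarrow{\mathcal D}N(0,\mathbf H^{-1}\Omega\mathbf H^{-1}).
$$

This is the expansion of the non-robust BD estimator on the unobserved clean sample. Calibration costs nothing to first order.

### 4.4. The Optimal Loss

For quasi-likelihood, $\mathbf H$ and $\Omega$ both equal

$$
\mathbf I=E\big\{\mu'(\theta_o)^2\,\tilde X\tilde X^T/V(m)\big\}.
$$

This is the efficient information when only the mean is modeled [21]. On clean data, the variance restriction can supply more information, through quadratic estimating functions [22,23]. The next theorem shows that enough outliers destroy this extra information, while $\mathbf I$ remains attainable.

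Let $\ell\ge0$ be a bounded continuous loss with convex, symmetric sublevel sets. Define

$$
\mathcal R_n(\tilde\beta,P_n)=E_{P_n}\ \sup_{k_n\text{-contaminations}}\ \ell\big(\sqrt n(\tilde\beta-\beta_o)\big).
$$

**Theorem 5** (Efficiency of quasi-likelihood under contamination). *Let $P\in\mathcal P$ satisfy Condition B, and suppose that*

$$
k_n\,\tau_P(k_n/n)\to0,\qquad \sqrt n\,\tau_P(k_n/n)\to\infty.\tag{8}
$$

*Then every estimator $\tilde\beta$ satisfies*

$$
\sup_{(P_n)}\ \liminf_{n\to\infty}\ \mathcal R_n(\tilde\beta,P_n)\ \ge\ \int\ell\,dN(0,\mathbf I^{-1}),
$$

*where the supremum is over admissible sequences in $\mathcal P$. For the calibrated-BD estimator with $q''=-1/V$, the risk converges to the right side along every admissible sequence.*

## 5. Robust Inference for $\beta_o$ Based on Calibrated-BD

### 5.1. Wald-Type Test $W_n$

Condition A gives a known bound $R_1$ on the Hölder norms of the coordinates of $h$. Let $\hat h_j$ minimize $\sum_iw(\hat\theta(Z_i^*))\{X_{ij}^*-g(T_i^*)\}^2$ over $\|g\|_s\le R_1$. Obtain $\hat{\mathbf H}$ and $\hat\Omega$ by substituting $\hat\theta$, $\hat h$ and the observed covariates into the definitions of $\mathbf H$ and $\Omega$. Put

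$$
W_n=n(A\hat\beta-g_0)^T(A\hat{\mathbf H}^{-1}\hat\Omega\hat{\mathbf H}^{-1}A^T)^{-1}(A\hat\beta-g_0).
$$

**Theorem 6** (Wald-type test). *Along an admissible sequence with $\sqrt n(A\beta_o-g_0)\to v$,*

$$
W_n\xrightarrow{\mathcal D}\chi_r^2\big(v^T(A\mathbf H^{-1}\Omega\mathbf H^{-1}A^T)^{-1}v\big).
$$

*In particular, $W_n\xrightarrow{\mathcal D}\chi^2_r$ under $H_0$.*

### 5.2. Likelihood Ratio-Type Test $\Lambda_n$

Using the same level $\hat c$ in both fits, let

$$
\Lambda_n=2n\Big\{\min_{\theta\in\Theta:\,A\beta=g_0}J_{\hat c}(\theta)-\min_{\theta\in\Theta}J_{\hat c}(\theta)\Big\}.
$$

**Theorem 7** (Wilks' theorem under contamination). *Let $q''=-1/V$. Along an admissible sequence satisfying $H_0$,*

$$
\Lambda_n=W_n+o_P(1)\xrightarrow{\mathcal D}\chi_r^2.
$$

The equivalence of the two statistics, which fails for robust-BD [1], is therefore compatible with resistance to outliers.

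### 5.3. Sharpness of the Threshold

Say that a nonrandomized test has *root-$n$ power* if, on clean samples, its power tends to one along every sequence in $\mathcal P$ with $\sqrt n\|A\beta_o-g_0\|\to\infty$.

**Theorem 8** (Failure above the threshold). *The test based on $W_n$ has root-$n$ power. Let $P\in\overline{\mathcal P}$ satisfy $H_0$ and Condition B, and let $k_n\tau_P(k_n/n)\to\infty$. Then, for any test with root-$n$ power, with $P$-probability tending to one, some $k_n$-contamination makes the test reject.*

## 6. Examples

Condition B2 holds whenever $Y=m+\sqrt{V(m)}\,\varepsilon$ with $\varepsilon$ independent of $Z$, whatever the law of $\varepsilon$. It also holds for bounded responses in $\mathcal P$, and for Poisson and fixed-shape negative binomial responses, whose extreme quantiles have the same order uniformly over a compact range of means. Integrating the squared quantiles in (3) gives Table 1.

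**Table 1.** Order of the contamination term as $\epsilon\to0$, and order of the critical number of outliers, at which $k\tau_P(k/n)\asymp1$.

| True response law | $\omega_P(\epsilon)$ | Critical $k$ |
|---|---|---|
| Bounded | $\epsilon$ | $\sqrt n$ |
| Gaussian | $\epsilon\sqrt{\log(1/\epsilon)}$ | $\sqrt{n/\log n}$ |
| Poisson | $\epsilon\log(1/\epsilon)/\log\log(1/\epsilon)$ | $\sqrt n\,\log\log n/\log n$ |
| Gamma, negative binomial | $\epsilon\log(1/\epsilon)$ | $\sqrt n/\log n$ |
| Student errors, $p>2$ degrees of freedom | $\epsilon^{1-1/p}$ | $n^{(p-2)/(2p-2)}$ |
| Any law with variance $\phi V$, $\phi<1$ | $\sqrt\epsilon$ | $1$ |

In the first five rows the variance equals $V$. The procedure is not told which row applies.

To illustrate Theorem 5, take the identity link, $V\equiv1$ and centered unit exponential errors. The estimating function $e-(e^2-1)/4$ is unbiased throughout the model. At this law it has the same expected derivative as $e$ and half its variance, so least squares is inefficient on clean data. Yet calibrated least squares is locally asymptotically minimax when

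$$
\sqrt n/\log^2n\ \ll\ k_n\ \ll\ \sqrt n/\log n.
$$

## 7. Discussion

Robust-BD uses the variance function to standardize residuals, and it needs further knowledge of the distribution to center them. Under Condition A, the variance function alone gives the guarantees above, and under Condition B the resulting tolerance cannot be improved by a valid estimator.

The dispersion must be known accurately, and Corollary 1 shows that this is unavoidable. Approximate knowledge still helps. If $V$ is an upper bound with average slack $\delta_P$, the error in (7) grows by at most a multiple of $\sqrt{\delta_Pk/n}$.

Several matters are not settled here. The lower bounds need comparable tails. Without them, an estimator that favors light-tailed covariate regions may do better. The constants are not optimized and depend on $d$, the limit law at $k\tau_P(k/n)\asymp1$ is not derived, and no numerical study is reported. Our fits minimize over a Hölder ball, and local-polynomial fits would need a separate analysis.

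## Appendix A. Proofs of Main Results

**Condition A:**

- A1. The function $\mu$ is infinitely differentiable on $\mathbb R$, with $\mu'>0$. The functions $V$ and $q$ are infinitely differentiable on $\mu(\mathbb R)$, with $V>0$ and $q''<0$.
- A2. $Z\in\mathcal Z$ and $s>D/2$.
- A3. For every $t$, the law of $X$ given $T=t$ has a density $f(x\mid t)$ with respect to a fixed probability measure, and $\sup_x\|f(x\mid\cdot)\|_s\le R$. The smallest eigenvalue of $E\operatorname{var}(X\mid T)$ is at least $1/R$.

**Condition B:**

- B1. $\|\beta_o\|<R/2$ and $\|\eta^o\|_s<R/2$.
- B2. For some $M_0<\infty$, we have $M_0^{-1}\tau_P(\epsilon)\le\tau_z(\epsilon)\le M_0\tau_P(\epsilon)$ for almost every $z$ and all $0<\epsilon\le1$.

**Notation.** We use the Hölder norm of Section 2.7.1 of [24]. The set $\Theta$ is convex and compact in the sup-norm. We write $\|\cdot\|_2$ for the $L_2(P_Z)$ norm, and use outer probabilities where needed.

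For the means corresponding to $|\theta|\le\bar\theta$, let $|m|\le\bar m$ and $0<V_0\le V(m)\le V_1$. The function $\tau_P$ is concave and nondecreasing, with $\tau_P(1)=EV(m)$. Hence $\omega_P$ is nondecreasing and subadditive, and

$$
\tau_P(\gamma\epsilon)\ge\gamma\tau_P(\epsilon)\ \ (0\le\gamma\le1),\qquad V_0\epsilon\le\tau_P(\epsilon)\le V_1,\qquad \sqrt{V_0}\,\epsilon\le\omega_P(\epsilon)\le\frac{\tau_P(\epsilon)}{\sqrt{V_0}}.\tag{A1}
$$

Hölder classes are stable under products and smooth compositions. Condition A therefore gives $\|h_j\|_s\le R_1$, with $R_1$ depending only on known quantities. Fix $\rho>0$ so small that $v^T\{x-g(t)\}\in\frac12\Theta$ whenever $\|v\|\le\rho$ and $\max_j\|g_j\|_s\le R_1$. Also, $\mathbf H\succeq(\min w)E\operatorname{var}(X\mid T)$.

Let $\mathcal F$ consist of all products of at most five factors. Each factor either belongs to $\Theta-\Theta$ or has the form $\varphi\circ\theta$, with $\theta\in\Theta$ and

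$$
\varphi\in\{1,\ \mu,\ \mu',\ \kappa,\ \kappa',\ V\circ\mu,\ U\circ\mu,\ U'\circ\mu\}.
$$

This class is compact in the sup-norm. Its metric entropy at radius $\gamma$ is $O(\gamma^{-D/s})$, by Theorem 2.7.1 of [24]. Put

$$
\mathcal G=\{f(z),\ yf(z):f\in\mathcal F\}\cup\{(|y|-c)_+:c\ge0\}.
$$

For any *reference sample* $\{(Z_i,y_i)\}$, with empirical measure $\mathbb P_n$, define

$$
b(c)=E(|Y|-c)_+,\qquad b_n(c)=\mathbb P_n(|y|-c)_+,
$$

$$
\zeta=\sup_{g\in\mathcal G}|\mathbb P_ng-Pg|,\qquad \zeta(M)=\sup_{c\ge M}|b_n(c)-b(c)|.
$$

We use three published results.

- **Maximal inequality** ([24], Theorem 2.14.1). For a separable class with envelope $G$, the mean of $\sup_g|\mathbb P_ng-Pg|$ is at most a universal constant times
$$
n^{-1/2}\|G\|_{P,2}\ \sup_Q\int_0^1\sqrt{1+\log N(\gamma\|G\|_{Q,2},L_2(Q))}\,d\gamma,
$$
where $N$ is the covering number and $Q$ ranges over finitely supported laws.
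- **Concentration** [25]. If the functions are bounded by $B$ and have variances at most $\sigma^2$, then, with probability at least $1-e^{-\lambda}$, that supremum is at most twice its mean plus a universal constant times $\sigma\sqrt{\lambda/n}+B\lambda/n$.
- **Local minimax bound** ([26], Theorem 8.11). Let $\{R_v\}$ be differentiable in quadratic mean at $0$, with nonsingular information $\mathbf I_0$. For $\ell$ as in Section 4.4 and any estimator $\hat v$,
$$
\sup_{I\text{ finite}}\ \liminf_n\ \max_{u\in I}E_{R_{u/\sqrt n}}\ell(\sqrt n\,\hat v-u)\ge\int\ell\,dN(0,\mathbf I_0^{-1}).
$$

**Lemma A1.** *Let the reference sample be i.i.d. from a law $P$, possibly depending on $n$, with covariate law $P_Z$ and $EY^2\le C$.*

(i) *We have $E\zeta\le Cn^{-1/2}$ and $E\zeta(M)\le Cn^{-1/2}[E\{Y^2\mathrm I(|Y|>M)\}]^{1/2}$.*

(ii) *If $f_n\in\mathcal F-\mathcal F$ is random and $\|f_n\|_2=o_P(1)$, then $(\mathbb P_n-P)f_n$ and $(\mathbb P_n-P)(yf_n)$ are $o_P(n^{-1/2})$.*

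**Proof.** A sup-norm cover of $\mathcal F$ at radius $\gamma$ gives an $L_2(Q)$ cover of $\{yf\}$ at radius $\gamma\|y\|_{Q,2}$. The entropy integral is finite because $s>D/2$. The functions $(|y|-c)_+$, $c\ge M$, have nested subgraphs, so they form a VC class, with envelope $|y|\mathrm I(|y|>M)$. The maximal inequality gives (i).

For (ii), compactness and continuity imply that $f_n\to0$ in probability uniformly on the support of $P_Z$. On the subclass bounded there by $\gamma$, use the envelopes $\gamma$ and $\gamma|y|$. The maximal inequality gives the bound $Cn^{-1/2}\gamma^{1-D/(2s)}$. Now let $\gamma\downarrow0$. □

The next lemma is deterministic and is the main step. Fix $P\in\overline{\mathcal P}$ and any reference sample. Suppose that the observed sample, with empirical measure $\mathbb P_n^*$, agrees with it outside a set $O$ of size $\epsilon n$. Write $\tau=\tau_P(\epsilon)$ and $\omega=\omega_P(\epsilon)$, and put

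$$
a(c)=\frac1n\sum_{i\in O}|Y_i^c|,\qquad a_0=\frac1n\sum_{i\in O}|y_i|,\qquad L(c)=b_n(c)+a(c)+a_0,\qquad \xi(c)=\frac4c\int_0^c\zeta(M)\,dM.
$$

Then $4\zeta(c)\le\xi(c)\le4\zeta$. For any bounded function $f$ on $\mathcal Z$,

$$
|\mathbb P_n^*(\psi_c(y)f)-\mathbb P_n(yf)|\le\|f\|_\infty L(c),\qquad |\mathbb P_n^*f-\mathbb P_nf|\le2\epsilon\|f\|_\infty.\tag{A2}
$$

**Lemma A2.** *We have*

$$
a(\hat c)\le C(\omega+\sqrt{\omega\zeta}),\tag{A3}
$$

$$
b_n(\hat c)\le2a(\hat c)+2\xi(\hat c)+C(\omega+\zeta)/\hat c\qquad\text{if }\hat c<\infty,\tag{A4}
$$

*and $L(\hat c)\le C(\omega+\zeta)$.*

**Proof.** Put $\Sigma=EU(m)=EY^2+\delta_P$ and $b_2(c)=E(Y^2-c^2)_+$. Then

$$
E\psi_c^2(Y)=\Sigma-\delta_P-b_2(c),\qquad b_2(c)\ge2c\,b(c).
$$

The identity $\psi_c^2(y)=2\int_0^c\{(|y|-M)_+-(|y|-c)_+\}\,dM$ gives

$$
|\mathbb P_n\psi_c^2-E\psi_c^2(Y)|\le c\,\xi(c).\tag{A5}
$$

*Step 1: a comparison level.* If $\epsilon=0$, then $a(c)=a_0=0$, and Steps 1 and 3 are not needed. Otherwise put $u=2\sqrt{\tau/\epsilon}+2\bar m$.

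By (3), the event $\{|e|>\sqrt{\tau/\epsilon}\}$ has probability at most $\epsilon$. On $\{|Y|>u\}$ we have $|e|\ge|Y|/2>\sqrt{\tau/\epsilon}$. Hence $b_2(u)\le4(\tau-\delta_P)$. Together with (A1), this gives

$$
\delta_P+b_2(u)\le\epsilon u^2,\qquad b(u)\le\epsilon u/2,\qquad u\ge2\sqrt{V_0},\qquad\epsilon u\le C\omega.\tag{A6}
$$

Consequently,

$$
a_0\le\epsilon u+b_n(u)\le\tfrac32\epsilon u+\zeta.\tag{A7}
$$

*Step 2: the fitted second moment.* Write $\hat m=\mu(\hat\theta_c)$ and $y^c=\psi_c(y)$. Expanding the square in (5) gives

$$
\Delta(c)=\mathbb P_n^*\psi_c^2-\hat\Sigma_c,\qquad \hat\Sigma_c=\mathbb P_n^*\{U(\hat m)+U'(\hat m)(y^c-\hat m)\}.
$$

If $f$ and $mf$ belong to $\mathcal F$, then (A2) and $E\{(Y-m)f\}=0$ imply

$$
|\mathbb P_n^*\{(y^c-m)f\}|\le\|f\|_\infty L(c)+C(\epsilon+\zeta).\tag{A8}
$$

Take $f=\kappa(\hat\theta_c)(\theta_o-\hat\theta_c)$, so that $\|f\|_\infty\le2\bar\theta\max\kappa$. Since $\hat\theta_c$ minimizes $J_c$ over a convex set containing $\theta_o$, we have $\mathbb P_n^*\{(y^c-\hat m)f\}\le0$. Therefore

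$$
\frac{\min\kappa}{\max\mu'}\,\mathbb P_n^*(m-\hat m)^2\le\mathbb P_n^*\{(m-\hat m)f\}\le2\bar\theta(\max\kappa)L(c)+C(\epsilon+\zeta).
$$

By Taylor's theorem,

$$
|\hat\Sigma_c-\mathbb P_n^*U(m)|\le|\mathbb P_n^*\{(y^c-m)U'(\hat m)\}|+\tfrac12\max|U''|\,\mathbb P_n^*(m-\hat m)^2.
$$

Apply (A8) with $f=U'(\hat m)$, and note that $|\mathbb P_n^*U(m)-\Sigma|\le C\epsilon+\zeta$. With $K$ from (4), we obtain

$$
|\hat\Sigma_c-\Sigma|\le KL(c)+C(\epsilon+\zeta).\tag{A9}
$$

*Step 3: accepted levels.* Suppose that $\Delta(c)\le0$. If $c\le u$, then $a(c)\le\epsilon u\le C\omega$. If $c>u$, put $a_2=n^{-1}\sum_{i\in O}(Y_i^c)^2$. By (A5) and (A6),

$$
\mathbb P_n^*\psi_c^2\ge a_2+\mathbb P_n\psi_u^2-\epsilon u^2\ge a_2+\Sigma-2\epsilon u^2-4u\zeta.
$$

The left side is at most $\hat\Sigma_c$. Using (A9), (A7), (A6) and $b_n(c)\le b_n(u)$, we find

$$
a_2\le Cu(\epsilon u+\zeta)+Ka(c).
$$

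The Cauchy–Schwarz inequality gives $a(c)^2\le\epsilon a_2$. Solving the resulting quadratic inequality yields

$$
a(c)\le K\epsilon+C\sqrt{\epsilon u(\epsilon u+\zeta)}\le C(\omega+\sqrt{\omega\zeta}).
$$

There are now three cases. If $\hat c=c_0$, then $a(\hat c)\le\epsilon c_0\le C\omega$. If $c_0<\hat c<\infty$, then $\hat c/2$ was accepted and $a(\hat c)\le2a(\hat c/2)$. If $\hat c=\infty$, then $a(\hat c)=a(c)$ for a sufficiently large accepted level $c$. This proves (A3).

*Step 4: the rejected level.* Let $c=\hat c<\infty$. By (A5),

$$
\hat\Sigma_c<\mathbb P_n^*\psi_c^2\le\mathbb P_n\psi_c^2+c\,a(c)\le\Sigma-2c\,b(c)+c\,\xi(c)+c\,a(c).
$$

Combining this with (A9) gives

$$
2c\,b(c)\le c\,\xi(c)+c\,a(c)+K\{b(c)+a(c)\}+C(a_0+\epsilon+\zeta).
$$

Since $c\ge K$, the term $Kb(c)$ can be absorbed on the left. By (A7),

$$
b(c)\le\xi(c)+2a(c)+C(\omega+\zeta)/c.
$$

As $b_n(c)\le b(c)+\xi(c)$, this proves (A4). The bound on $L(\hat c)$ follows from (A3), (A4), (A7) and $b_n(\infty)=0$. □

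**Proof of Theorem 1.** Take the clean sample as the reference sample, and enlarge $O$ to have size exactly $k$. Then $n^{-1}\sum_i|\hat Y_i-Y_i|\le L(\hat c)$, so (i) follows from Lemmas A1 and A2.

For (ii), we first show that $Y^2$ is uniformly integrable along $P_n$. Let $m_n$ be the regression function of $P_n$. By the Cauchy–Schwarz inequality,

$$
E|m_n-m|=\int y\operatorname{sign}(m_n-m)\,d(P_n-P)\le C\|P_n-P\|_{\rm TV}^{1/2}\to0.
$$

Hence $\limsup E_{P_n}Y^2\le\lim EU(m_n)=E_PY^2$. Together with convergence in law, this gives uniform integrability and $\delta_{P_n}\to0$.

Condition (6) says that $\omega=o(n^{-1/2})$. By (A3), $a(\hat c)=o_P(n^{-1/2})$. The level $u$ is nonrandom and $Eb_n(u)=b(u)\le C\omega$. The first inequality in (A7) therefore gives $a_0=o_P(n^{-1/2})$.

It remains to bound $b_n(\hat c)$. Fix a grid level $c$ with $E_P(|Y|-c)_+>0$. If $\hat c=c$ for some contamination, then

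$$
E_{P_n}(|Y|-c)_+\le L(\hat c)+\zeta\le C(\omega+\zeta).
$$

The left side has a positive limit, so this event has probability tending to zero.

If $P_n=P$ and $Y$ is bounded, it follows that $\hat c\ge\operatorname{ess\,sup}|Y|$ with probability tending to one, and then $b_n(\hat c)=0$.

If $Y$ is unbounded, then for each fixed $M\ge1$ we have $\hat c\ge M^2$ with probability tending to one. On this event, if $\hat c$ is finite, $\xi(\hat c)\le4\zeta/M+4\zeta(M)$. By (A4),

$$
b_n(\hat c)\le o_P(n^{-1/2})+C\zeta/M+8\zeta(M).
$$

Apply Lemma A1(i) and uniform integrability, and let $M\to\infty$. In both cases,

$$
L(\hat c)+k_n/n=o_P(n^{-1/2}).\tag{A10}
$$

All the bounds depend only on the clean sample, so they are uniform over contaminations. □

**Proof of Theorem 2.** Define

$$
S^*(\theta,f)=\mathbb P_n^*\big[\{\psi_{\hat c}(y)-\mu(\theta)\}\kappa(\theta)f\big],\qquad
S(\theta,f)=E\big[\{m-\mu(\theta)\}\kappa(\theta)f\big].
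$$

For any reference sample, (A2) and Lemma A2 give $|S^*-S|\le\gamma:=C(\omega+\zeta)$, uniformly over $\theta\in\Theta$ and $f\in\Theta-\Theta$. Minimality gives

$$
S^*(\hat\theta,\theta-\hat\theta)\le0\qquad(\theta\in\Theta).\tag{A11}
$$

Since $\mu'$ and $\kappa$ are bounded below and $E\{w(\theta_o)\tilde X\mid T\}=0$, Taylor expansion gives

$$
S(\theta,\theta_o-\theta)\ge C^{-1}\|\theta-\theta_o\|_2^2,\qquad
S(\theta,\tilde X)=-\mathbf H(\beta-\beta_o)+O(\|\theta-\theta_o\|_2^2).\tag{A12}
$$

Taking $\theta=\theta_o$ in (A11) yields $\|\hat\theta-\theta_o\|_2^2\le C\gamma$. Taking $\theta=\theta_o\pm\rho\tilde X_j$, which belongs to $\Theta$, yields

$$
\rho\,|S(\hat\theta,\tilde X_j)|\le\gamma-S(\hat\theta,\theta_o-\hat\theta)\le\gamma.
$$

By (A12),

$$
\|\hat\beta-\beta_o\|\le C(\omega+\zeta).\tag{A13}
$$

Let $\lambda=\log(2/\alpha)\ge1$. If $\lambda>n$, then (7) holds because $\Theta$ is bounded. Otherwise put $B=\sqrt{n/\lambda}$ and use the reference sample $y_i=\psi_B(Y_i)$.

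The number $N$ of truncated responses is binomial, with mean at most $nEY^2/B^2\le C\lambda$. Since $Ee^N\le\exp\{(e-1)EN\}$, we have $N\le C\lambda$ with probability at least $1-e^{-\lambda}$.

Each $g\in\mathcal G$ is $C$-Lipschitz in $y$, so truncation changes its mean by at most $Cb(B)\le C/B$. After truncation, these functions are bounded by $CB$ and have variances at most $C$. Lemma A1(i), applied to the truncated law, and the concentration inequality give $\zeta\le C\sqrt{\lambda/n}$ with probability at least $1-e^{-\lambda}$.

A $k$-contamination differs from this reference sample in at most $\min(n,k+N)$ places. By subadditivity and (A1), the corresponding $\omega$ is at most $\omega_P(k/n)+C\sqrt{\lambda/n}$. Now apply (A13). □

**Lemma A3** (Adjusting two moments). *Let $\pi$ be a law on $\mathbb R$ with mean $m$ and variance $\sigma^2$. Let $\delta\ge0$ and $0<\epsilon\le1/9$, and put*

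$$
\tau=\delta+\sup\Big\{\int(y-m)^2\chi\,d\pi:\ 0\le\chi\le1,\ \int\chi\,d\pi\le\epsilon\Big\}.
$$

*Suppose that $|m_1-m|\le\sqrt{\epsilon\tau}$ and $|\sigma_1^2-\sigma^2-\delta|\le\tau/2$. Then there is a law $\pi_1=\pi-N+Q$ with mean $m_1$ and variance $\sigma_1^2$. Here $0\le N\le\pi$ and $Q\ge0$ have a common mass of at most $9\epsilon$, and $\int(y-m)^2dQ\le10\tau$.*

**Proof.** The supremum is attained by the randomized indicator $\chi$ of the largest values of $|y-m|$, with $\int\chi\,d\pi=\epsilon$. Put $dN=\{8\epsilon+(1-8\epsilon)\chi\}\,d\pi$ and $N_j=\int(y-m)^jdN$. By the Cauchy–Schwarz inequality and $\tau-\delta\ge\epsilon\sigma^2$,

$$
8\epsilon\le N_0\le9\epsilon,\qquad|N_1|\le\sqrt{\epsilon\tau},\qquad\tau-\delta\le N_2\le9(\tau-\delta).
$$

The measure $Q$ must have mass $N_0$, and its first two moments about $m$ must be

$$
Q_1=N_1+m_1-m,\qquad Q_2=N_2+\sigma_1^2-\sigma^2+(m_1-m)^2.
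$$

The assumptions give $\tau/2\le Q_2\le10\tau$ and $Q_1^2\le4\epsilon\tau\le N_0Q_2$. We may therefore let $Q$ put mass $N_0/2$ at each of the points

$$
m+Q_1/N_0\pm\{Q_2/N_0-(Q_1/N_0)^2\}^{1/2}.\qquad\square
$$

The construction is explicit, so it is measurable in $z$ when applied to conditional laws.

**Proof of Theorem 3.** Write $\omega=\omega_P(k/n)$. Put $\epsilon=k/(90n)$ and $m_1=\mu(\theta_o+c_P\omega\,v^Tx)$. Both $|m_1-m|$ and $|V(m_1)-V(m)|$ are at most $Cc_P\omega$. By B2 and (A1), for almost every $z$,

$$
\sqrt{\epsilon\tau_z(\epsilon)}\ge\frac{\omega}{90\sqrt{M_0}},\qquad\tau_z(\epsilon)\ge\frac{\sqrt{V_0}\,\omega}{90M_0}.
$$

For small $c_P$, Lemma A3 thus applies to the conditional law at $z$, with $\delta=V(m(z))-\operatorname{var}(Y\mid Z=z)$ and $\sigma_1^2=V(m_1(z))$. By B1 and $\omega\le\sqrt{V_1}$, the new parameter lies in $\frac12\Theta$ for small $c_P$.

This defines $P'\in\mathcal P$ within total variation distance $k/(10n)$ of $P$. Under independent maximal couplings, the probability of at least $k$ disagreements is at most

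$$
\binom nk\Big(\frac k{10n}\Big)^k\le(e/10)^k\le e^{-k}.
$$

This proves (i).

For (ii), consider the event that the $P'$ sample is a $k$-contamination of the $P$ sample, and that $\tilde\beta$ computed from it is within $\gamma$ of the coefficient of $P'$. Its probability is at least $3/4-e^{-1}>1/3$. The triangle inequality completes the proof. □

**Proof of Corollary 1.** Theorem 2 gives validity and sufficiency. If $\sqrt n\,\omega_P(k_n/n)$ is unbounded, Theorem 3(ii) with $\gamma=O(n^{-1/2})$ excludes root-$n$ consistency. If the variance is $\phi V$, then both $\tau_P$ and $\tau_z$ take values in $[(1-\phi)V_0,V_1]$. □

**Proof of Theorem 4.** We also treat the restricted fit, for use in Theorem 7. Let $\theta_1$, with coefficient $\beta_1$, minimize $J_{\hat c}$ either over $\Theta$ or, under $H_0$, over $\{\theta\in\Theta:A\beta=g_0\}$. In each case (A11) holds for $\theta_1$ on the corresponding set. As in the proof of Theorem 2, $\|\theta_1-\theta_o\|_2=o_P(1)$.

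By (A2) and (A10), $S^*$ differs uniformly by $o_P(n^{-1/2})$ from the same score computed on the clean, untruncated sample. Lemma A1(ii) then gives

$$
(S^*-S)(\theta_1,\theta_o-\theta_1)=o_P(n^{-1/2}),\qquad(S^*-S)(\theta_1,\tilde X)=\mathbf S_n+o_P(n^{-1/2}).
$$

In the first relation, $S^*\le0\le S$, so both terms are $o_P(n^{-1/2})$. By (A12), $\|\theta_1-\theta_o\|_2^2=o_P(n^{-1/2})$, and

$$
S^*(\theta_1,\theta_o-\theta_1)=o_P(n^{-1/2}),\qquad
S^*(\theta_1,\tilde X)=\mathbf S_n-\mathbf H(\beta_1-\beta_o)+o_P(n^{-1/2}).\tag{A14}
$$

Now use (A11) with $\theta=\theta_o\pm v^T\tilde X$, where $\|v\|\le\rho$, and $Av=0$ in the restricted case. It gives $v^TS^*(\theta_1,\tilde X)=o_P(n^{-1/2})$. Hence $\beta_1$ is within $o_P(n^{-1/2})$ of the minimizer of

$$
\Pi(\beta)=-\mathbf S_n^T(\beta-\beta_o)+\tfrac12(\beta-\beta_o)^T\mathbf H(\beta-\beta_o)
$$

over $\mathbb R^d$ or over $\{A\beta=g_0\}$, respectively. The unrestricted case is the stated expansion.

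The proof of Theorem 1 showed that $m_n\to m$ in $L_1(P_Z)$ and $\delta_{P_n}\to0$. By bounded convergence, $\mathbf H$ and $\operatorname{var}(\sqrt n\,\mathbf S_n)$ converge to $\mathbf H$ and $\Omega$ at $P$. Uniform integrability of $Y^2$ gives Lindeberg's condition. □

**Proof of Theorem 5.** Constants in this proof may depend on $P$. Write $\epsilon_n=k_n/n$. Condition (8) implies that $k_n\ge1$ eventually. It also implies that $Y$ is unbounded, since otherwise $\tau_P(\epsilon)\asymp\epsilon$ and its two parts contradict each other. The claim about the calibrated estimator follows from Theorem 4.

For the lower bound, we construct a parametric family that obeys only the mean restriction. We then show that samples from it are, with high probability, contaminations of samples from laws in $\mathcal P$.

Let $\tilde X$ correspond to quasi-likelihood. For $B>0$, put

$$
g_B=\frac{\psi_B(e)-E\{\psi_B(e)\mid Z\}}{E\{e\,\psi_B(e)\mid Z\}}.
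$$

By Chebyshev's inequality and B2,

$$
E\{e^2\mathrm I(|e|>B)\mid Z\}\le M_0\tau_P(V_1/B^2)\to0\qquad(B\to\infty).
$$

Thus, for large $B$, the function $g_B$ is bounded, $E(g_B\mid Z)=0$ and $E(eg_B\mid Z)=1$. Moreover, $E(g_B^2\mid Z)\to1/V(m)$ uniformly.

Fix such a $B$. For small $v$, put

$$
m_v=\mu(\theta_o+v^T\tilde X),\qquad dR_v=\{1+(m_v-m)g_B\}\,dP.
$$

This family is differentiable in quadratic mean at $0$, with information

$$
\mathbf I_B=E\{\mu'(\theta_o)^2g_B^2\tilde X\tilde X^T\}\to\mathbf I\qquad(B\to\infty).
$$

Under $R_v$, the conditional mean is $m_v$, with coefficient $\beta_o+v$. The conditional variance is $V(m_v)+O(\|v\|)$, uniformly in $z$. By B1, $\theta_o+v^T\tilde X\in\frac12\Theta$ for small $v$.

Let $\tau_{v,z}(\epsilon)$ be the supremum in Lemma A3 for the conditional law of $R_v$ at $z$. For small $v$, we have $1/2\le dR_v/dP\le2$. Hence each of $\tau_{v,z}(\epsilon)$ and $\tau_z(\epsilon)$ is at most eight times the other plus $8\epsilon(m_v-m)^2$. Since $\tau_z(\epsilon)\ge V_0\epsilon$, B2 gives

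$$
C^{-1}\tau_P(\epsilon)\le\tau_{v,z}(\epsilon)\le C\tau_P(\epsilon).\tag{A15}
$$

The same upper bound holds for the unconditional supremum under $R_v$.

Let $\gamma_n=\{\sqrt n\,\tau_P(\epsilon_n)\}^{-1/2}\to0$, and take $v=u/\sqrt n$ with $u\in\mathbb R^d$ fixed. By (A1) and (A15),

$$
\sqrt n\,\tau_{v,z}(\gamma_n\epsilon_n)\ge(C\gamma_n)^{-1}\to\infty.
$$

For large $n$, we can therefore apply Lemma A3 with $\epsilon=\gamma_n\epsilon_n$ and $\delta=0$. It corrects the conditional variance to $V(m_v)$ and leaves the mean unchanged. This gives $P_{n,u}\in\mathcal P$ within total variation distance $9\gamma_n\epsilon_n$ of $R_{u/\sqrt n}$.

The inequality $\pi_1\le\pi+Q$, the bound on the second moment of $Q$, and (A15) give $\tau_{P_{n,u}}(\epsilon_n)\le C\tau_P(\epsilon_n)$. Hence $P_{n,u_n}$ is admissible whenever $u_n$ stays in a finite set.

By maximal coupling and Markov's inequality, a sample from $R_{u/\sqrt n}$ is a $k_n$-contamination of a sample from $P_{n,u}$ with probability at least $1-9\gamma_n$. Therefore

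$$
\mathcal R_n(\tilde\beta,P_{n,u})\ge E_{R_{u/\sqrt n}}\ell\big(\sqrt n(\tilde\beta-\beta_o)-u\big)-9\gamma_n\|\ell\|_\infty,
$$

where $\beta_o$ is the coefficient of $P$. Apply the local minimax bound, choosing $u_n$ to maximize the right side over the finite set. This gives the assertion with $\mathbf I_B$ in place of $\mathbf I$. Finally, let $B\to\infty$. □

**Proof of Theorem 6.** By (A2), Lemma A1 and $\|\hat\theta-\theta_o\|_2=o_P(1)$, the criterion defining $\hat h_j$, divided by $n$, is uniformly within $o_P(1)$ of

$$
E\big[w(\theta_o)\{X_j-g(T)\}^2\big]=E\{w(\theta_o)\tilde X_j^2\}+E\{w(\theta_o)(g-h_j)^2\}.
$$

Thus $\|\hat h_j-h_j\|_2=o_P(1)$. The same uniform approximation shows that $\hat{\mathbf H}$ and $\hat\Omega$ are consistent. The result follows from Theorem 4 and Slutsky's lemma. □

**Proof of Theorem 7.** We compare the two fits in both directions, as in [27]. To remain in $\Theta$, we shrink toward the true parameter, as in [28].

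Let $\theta_1$ be either fit, and let $\beta_2$ be the coefficient of the other. Both coefficients are within $O_P(n^{-1/2})$ of $\beta_o$. Put

$$
\lambda=2\|\beta_2-\beta_1\|/\rho,\qquad v=\beta_2-\beta_1-\lambda(\beta_o-\beta_1),\qquad
\theta_2=\theta_1+\lambda(\theta_o-\theta_1)+v^T\tilde X.
$$

The coefficient of $\theta_2$ is $\beta_2$. With probability tending to one, $\lambda\le1$ and $\|v\|\le\lambda\rho$, so $\theta_2\in\Theta$ by convexity. Also, $\|\theta_2-\theta_1\|_\infty=O_P(n^{-1/2})$ and $n^{-1}\sum_i|\hat Y_i|=O_P(1)$. Taylor expansion gives

$$
\begin{aligned}
J_{\hat c}(\theta_2)-J_{\hat c}(\theta_1)={}&-S^*(\theta_1,\theta_2-\theta_1)\\
&+\tfrac12\mathbb P_n^*\Big[\big(w(\theta_1)-\{\psi_{\hat c}(y)-\mu(\theta_1)\}\kappa'(\theta_1)\big)(\theta_2-\theta_1)^2\Big]+O_P(n^{-3/2}).
\end{aligned}
$$

By (A14), the first term is $-v^T\{\mathbf S_n-\mathbf H(\beta_1-\beta_o)\}+o_P(n^{-1})$. In the second term, expand the square and use (A2), (A10), Lemma A1 and $\|\theta_1-\theta_o\|_2=o_P(1)$. It equals $\frac12v^T\mathbf Hv+o_P(n^{-1})$. Since $v=\beta_2-\beta_1+O_P(n^{-1})$,

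$$
J_{\hat c}(\theta_2)-J_{\hat c}(\theta_1)=\Pi(\beta_2)-\Pi(\beta_1)+o_P(n^{-1}).
$$

The function $\theta_2$ is feasible for the other minimization, so that minimum is at most $J_{\hat c}(\theta_2)$. Interchanging the two fits gives the reverse bound. Consequently,

$$
\Lambda_n=2n\Big\{\min_{A\beta=g_0}\Pi-\min\Pi\Big\}+o_P(1)
=n\,\mathbf S_n^T\mathbf H^{-1}A^T(A\mathbf H^{-1}A^T)^{-1}A\mathbf H^{-1}\mathbf S_n+o_P(1).
$$

For $q''=-1/V$ we have $\Omega=\mathbf H$, so this equals $W_n+o_P(1)$. □

**Proof of Theorem 8.** On clean samples, $\hat\Omega$ is bounded. Both $\hat{\mathbf H}$ and $\hat\Omega$ have smallest eigenvalue at least $C^{-1}-C\zeta$, by A3. Hence $W_n$ is at least a positive multiple of $n\|A\hat\beta-g_0\|^2$, with probability tending to one uniformly over $\mathcal P$. Theorem 2 with $k=0$ now gives root-$n$ power.

For the converse, note that $k_n\to\infty$, because $\tau_P$ is bounded. Apply Theorem 3(i) with a unit vector $v$ such that $Av\ne0$. The resulting laws $P_n'$ have coefficients $\beta_n'$ with

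$$
\sqrt n\,\|A\beta_n'-g_0\|=c_P\|Av\|\{k_n\tau_P(k_n/n)\}^{1/2}\to\infty.
$$

A test with root-$n$ power rejects on the $P_n'$ sample with probability tending to one. With probability at least $1-e^{-k_n}$, that sample is a $k_n$-contamination of the $P$ sample. □
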